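# Approximating k-Median in Networks with Edge and Vertex Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$-median problem in an undirected network whose edges and vertices have lengths and arbitrary non-uniform capacities. Clients have unit demands and must all be routed to open facilities at the same time. On every feasible instance, our deterministic polynomial time algorithm opens at most $k$ facilities, pays at most a constant times the optimal cost, and exceeds each capacity by at most a constant factor. Opening costs are allowed. The constants are absolute but very large. Some constant excess is unavoidable unless P = NP.

Earlier constant factor results for capacitated $k$-median limit only the loads of the facilities. With capacities on the edges, the best published bound on the excess is polylogarithmic, even without lengths or vertex capacities. Our result extends to separable, piecewise linear convex routing costs. It also gives a constant factor approximation for minimizing the $\ell_p$ norm of the loads, for integer $p$ and for $p=\infty$, with a constant independent of $p$.

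## 1 Introduction

An instance of the *network capacitated $k$-median* problem consists of an undirected graph with a capacity and a non-negative length on every edge and every vertex. We are also given a number $d_v$ of clients at each vertex $v$, a set $F$ of potential facilities with opening costs $w_i\ge0$, and a positive integer $k$. A solution opens a set $S\subseteq F$ of at most $k$ facilities and gives every client a walk to $S$. No edge or vertex may be used more times than its capacity. The cost to be minimized is $w(S)$ plus the total length of the walks. Without the bound $k$, this is the *network capacitated facility location* problem. The usual capacitated $k$-median problem is the case in which only the facilities have finite capacities and opening is free.

Two lines of work meet in this problem. The first deals with distances. Constant factor approximations for $k$-median were obtained by LP rounding [3] and by Lagrangian relaxation [12], and a recent preprint attains the threshold $1+2/e$ up to any $\epsilon$ [15]. Chuzhoy and Rabani [4] handled non-uniform soft facility capacities, keeping the bound $k$ and exceeding the capacities by a constant factor. Later work allowed hard capacities [2] and reduced the factor to $1+\epsilon$ [8, 7]. These results assume that the network between the clients and the facilities can carry any amount of traffic.

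The second line deals with traffic and ignores distances. Andreev et al. [1] introduced *simultaneous source location*. They matched the optimal number of facilities while exceeding the edge capacities by a factor of $O(\log^2 n\log\log n)$ in an $n$-vertex graph. The case of one client per vertex and $F$ equal to the vertex set is the *label selection* problem of active learning [11, 5]. The best published ratio for it is $O(\log^{1.5}n\log\log n)$, due to John, Meierhans and Probst Gutenberg [13], who use the tree sparsifiers of [16].

Neither set of methods seems to reach the common generalization. Algorithms for $k$-median reroute clients along detours whose lengths are bounded by the triangle inequality, and they do not control how many detours share an edge. Tree reductions lose logarithmic factors, and the trees used in [1, 13] preserve neither lengths nor vertex capacities. Vertex capacities add a further difficulty. Many facilities may each be dispensable, because their clients could leave through a common vertex, although only a few of them can be closed together.

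We give a constant factor approximation for the general problem that opens at most $k$ facilities and exceeds the capacities by a constant factor (Theorem 14). As consequences we treat convex routing costs, $\ell_p$ norms of the loads, and the choice of $k$ vertices that a stationary random walk hits fastest (Corollaries 15 and 16). For the last problem, the greedy guarantee of [18] concerns the decrease in the objective and not its value.

In contrast to facility capacities, edge capacities cannot be met within a factor of $1+\epsilon$ (see also [5]). Take a cubic graph with unit edge capacities and three clients per vertex. Opening a vertex cover is feasible. Any other choice leaves two adjacent closed vertices, which must send six clients over four edges. So any factor below $3/2$ is NP-hard to achieve, at any cost. The graph must also be undirected, since in directed graphs set cover rules out every finite factor.

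Our algorithm does not use Lagrangian relaxation. It keeps a solution with too many facilities and alternates between two procedures. *Closing* removes facilities and makes the cost and the congestion worse by a constant factor. When closing fails, we show that almost every current cluster nearly coincides with an optimal cluster. *Rebuilding* then chooses new centers and discards all the accumulated losses. A constant number of closing steps either reaches $k$ or leads to a rebuilt solution with less than half the surplus.

The comparison of two solutions through the overlaps of their clusters comes from [4]. There both solutions are computed, while here one of them is the unknown optimum. We also use fractional multiway cuts as in [10], the stable matching technique for rerouting paths from [6], and standard lattice properties of network flows (see [14]). We have chosen simple proofs at the expense of enormous constants.

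## 2 Preliminaries

We treat edges and vertices uniformly. A *network* has a set $V$ of nodes and a multiset $E$ of *links*. A link $e$ is a set of at least two nodes, with a capacity $u_e\geq1$ and a length $\ell_e\ge0$. A *walk* is a possibly empty sequence of steps, each going between two nodes of a link. Walks can be reversed, and two walks that use the same link can be spliced there.

To represent a graph, turn each vertex into a link containing a node for its clients, a node for its facility, and a port for each incident edge. Turn each edge into a link on its two ports. From now on $F\subseteq V$, and $d_v$ is the number of clients at node $v$. All input numbers are integers written in binary. We write $|\mu|=\sum_v\mu_v$ for a non-negative vector $\mu$, and assume $|d|>0$. An infinite capacity can be replaced by $|d|$.

A *flow* is a finite family of walks $P$ with weights $x_P\geq0$. The *load* of a link is the total weight of the steps that use it. The *congestion* is the largest ratio of load to capacity, and the *cost* is $\sum_Px_P\ell(P)$. The flow *routes $\mu$ to $S$* if all its walks end in $S$ and those starting at $v$ have total weight $\mu_v$.

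Finding a cheapest such flow is an ordinary minimum cost flow problem. Replace each link by an arc, with free uncapacitated arcs from its nodes to the tail and from the head to its nodes. In particular, integer demands and capacities admit an integral optimum, which gives each client a single walk.

For $q:V\to\mathbb R$ put
$$q[e]=\max_{v\in e}q(v)-\min_{v\in e}q(v),\qquad B(q)=\sum_e u_e\,(q[e]-\ell_e)^+ .$$
The *excess* of a walk $P$ from $a$ to $b$ is $\mathrm{ex}_q(P)=(|q(a)-q(b)|-\ell(P))^+$. It is at most the sum of $(q[e]-\ell_e)^+$ over the steps of $P$. Hence every flow of congestion at most 1 satisfies
$$\sum_P x_P\,\mathrm{ex}_q(P)\le B(q). \tag{1}$$

Let $W(S,\mu,\tau)$ be the least cost of routing $\mu$ to $S$ with congestion at most 1, when demand may be left unrouted at a penalty of $\tau$ per unit. A *potential* for this problem is a function $p:V\to[0,\tau]$ that vanishes on $S$. Its *value* is $\langle\mu,p\rangle-B(p)$.

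**Claim 1.** $W(S,\mu,\tau)$ equals the maximum value of a potential.

**Proof:** Suppose a flow of congestion at most 1 routes $\nu\le\mu$ to $S$. By (1), $\langle\nu,p\rangle$ is at most its cost plus $B(p)$. Also $\langle\mu-\nu,p\rangle\le\tau|\mu-\nu|$. So no value exceeds $W$.

Conversely, LP duality gives link prices $y\ge0$ with $W=\langle\mu,p\rangle-\sum_eu_ey_e$, where $p(v)=\min\{\tau,\mathrm{dist}_{\ell+y}(v,S)\}$. Since $p[e]\le\ell_e+y_e$, we have $B(p)\le\sum_eu_ey_e$. □

We use $\vee$ and $\wedge$ for the pointwise maximum and minimum.

**Claim 2.** $W$ is supermodular as a function of $S$, and also as a function of $\mu$. There is a pointwise least optimal potential. It can be computed in polynomial time, and it does not increase when $S$ grows.

**Proof:** For any $p,p'$, the numbers $(p\vee p')[e]$ and $(p\wedge p')[e]$ are each at most $\max\{p[e],p'[e]\}$, and their sum is at most $p[e]+p'[e]$. The function $x\mapsto(x-\ell_e)^+$ is convex and non-decreasing, so
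$$B(p\vee p')+B(p\wedge p')\le B(p)+B(p'). \tag{2}$$

If $p,p'$ are optimal for $S,S'$, use $p\vee p'$ for $S\cap S'$ and $p\wedge p'$ for $S\cup S'$. By (2), this gives supermodularity in $S$. If they are optimal for $\mu,\mu'$, use $p\vee p'$ for $\mu\vee\mu'$ and $p\wedge p'$ for $\mu\wedge\mu'$. The sum of the inner products does not decrease, which gives supermodularity in $\mu$.

When $S\subseteq S'$, the first argument shows that $p\wedge p'$ is optimal for $S'$. Taking $S=S'$, the optimal potential of least sum is the pointwise least one, and it can be found by linear programming. Taking $p'$ to be least gives $p'\le p$. □

For $0\le a<b$, the *slice of $p$ between $a$ and $b$* is $q=\min\{(p-a)^+,\,b-a\}$.

**Claim 3.** Every slice $q$ of an optimal potential for $W(S,\mu,\tau)$ satisfies $B(q)\le\langle\mu,q\rangle$.

**Proof:** Let $p$ be the potential. Both $q$ and $p-q$ are non-decreasing functions of $p$, so $p[e]=q[e]+(p-q)[e]$. Hence $B(p)\ge B(q)+B(p-q)$. As $p-q$ is also a potential, its value is at most that of $p$. Thus $\langle\mu,q\rangle\ge B(p)-B(p-q)\ge B(q)$. □

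Given a solution with open set $O$ and one walk per client, the *star* of $o\in O$ is the set of clients routed to $o$. We denote its size by $n_o$. We denote by $z_o$ the opening cost of $o$ plus the total length of the walks to $o$.

## 3 Facility Location

We first drop the bound $k$. The resulting algorithm provides the initial solution in Section 4 and completes each rebuilt solution. Opening costs may be rational in this section. We are given a number $Z>0$ such that some solution $O$ has congestion at most 1 and total cost $\sum_oz_o\le Z$.

**The algorithm.**

Put $\epsilon=1/128$ and $\tau_t=2^tZ/(5|d|)$. Let $m$ be the first index with $\tau_m>128Z$. Start with $S_0=\emptyset$. For $0\le t\le m$, let $p_t$ be the least optimal potential for $W(S_t,\epsilon d,\tau_m)$, and put
$$A_t=\{v: p_t(v)>\tau_t\}.$$
Let $d^t$ be the restriction of $d$ to $A_t$.

For $t<m$, form $S_{t+1}$ from $S_t$ as follows. While there is a facility $i$ whose addition decreases $W(\cdot,d^t,\tau_t)$ by more than $w_i$, add it. The output is $S_m$. There are $O(\log |d|+1)$ rounds, and each takes polynomial time.

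Each round is a greedy covering step in the spirit of [17]. The sets $A_t$ are computed from the reduced demand $\epsilon d$, and this is what avoids the usual logarithmic loss.

**The analysis.**

Put $X_t=\tau_t|d^t|$ and $W_t=W(S_{t+1},d^t,\tau_t)$. By Claim 2, $p_{t+1}\le p_t$. Since $W(S_t,d^t,\tau_t)\le X_t$, the facilities added in round $t$ cost at most $X_t$.

**Claim 4.** For $0\le t<m$, $X_{t+1}\le3W_t$.

**Proof:** Let $q$ be the slice of $p_{t+1}$ between $\tau_t$ and $2\tau_t$. It vanishes on $S_{t+1}$ and outside $A_t$, and it equals $\tau_t$ on $A_{t+1}$. By Claims 1 and 3,
$$W_t\ge\langle d,q\rangle-B(q)\ge(1-\epsilon)\langle d,q\rangle\ge(1-\epsilon)X_{t+1}/2.\qquad\square$$

**Claim 5.** For $1\le t<m$, $W_t\le X_{t-1}/8+U_t$, where $U_t\geq0$ and $\sum_tU_t\le25Z$.

**Proof:** Write $\tau=\tau_t$, and let $a_o$ be the number of clients of star $o$ located in $A_t$. By the stopping rule and supermodularity, $W_t\le w(O')+W(S_{t+1}\cup O',d^t,\tau)$ for every $O'\subseteq O$. We may route the clients of the stars in $O'$ on their walks and pay the penalty for the others. Thus
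$$W_t\le\sum_o\min\{z_o,\tau a_o\}.$$

Let $q$ be the slice of $p_t$ between $\tau/2$ and $\tau$. It equals $\tau/2$ on $A_t$ and vanishes outside $A_{t-1}$. So $\langle d,q\rangle\le X_{t-1}$, and $B(q)\le X_{t-1}/128$ by Claim 3. Let $b_o$ be the total excess of the walks of star $o$, and let $c_o$ be the sum of $q$ over its clients. Then $\sum_ob_o\le B(q)$ by (1), and $\sum_oc_o=\langle d,q\rangle$. We bound the term of each star.

*Case 1:* $q(o)<\tau/4$. A walk of length at most $\tau/8$ from $A_t$ to $o$ has excess at least $\tau/8$. So $\tau a_o$ is at most $8b_o$ plus $\tau$ times the number of walks to $o$ longer than $\tau/8$.

*Case 2:* $q(o)\ge\tau/4$ and $\tau n_o>68z_o$. Then $17z_o<n_oq(o)\le c_o+z_o+b_o$, so $z_o\le(c_o+b_o)/16$.

*Case 3:* Neither of the above holds. Then $\tau n_o\le68z_o$, and the term is at most $\min\{z_o,\tau n_o\}$.

Altogether $W_t\le8B(q)+\langle d,q\rangle/16+U_t\le X_{t-1}/8+U_t$, where
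$$U_t=\tau_t\cdot\#\{\text{walks longer than }\tau_t/8\}+\sum_{o:\ \tau_tn_o\le68z_o}\min\{z_o,\tau_tn_o\}.$$
Over all $t$, a walk $P$ contributes at most $16\ell(P)$ to the first term. A star contributes at most $2z_o$ to the second term in the rounds with $\tau_tn_o\le z_o$, and it contributes $z_o$ in at most seven other rounds. The total is at most $25Z$. □

We can now state the guarantee of this section.

**Lemma 6.** Given $Z$ as above, we can find in polynomial time a set $S$ with $w(S)\le121Z$, and a flow that routes $d$ to $S$ with congestion at most 128 and cost at most $128Z$.

**Proof:** We have $X_0+X_1\le3Z/5$. By Claims 4 and 5,
$$\sum_tX_t\le\frac{3Z}5+\frac38\sum_tX_t+75Z.$$
Therefore $w(S_m)\le\sum_tX_t\le121Z$.

Since $p_m\le p_t$, we have $p_m(v)\le\tau_0+\sum_{t:\,v\in A_t}\tau_t$ for every $v$. Hence
$$W(S_m,\epsilon d,\tau_m)\le\epsilon\langle d,p_m\rangle\le\epsilon\,(Z/5+121Z)\le Z.$$
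This problem has an optimal solution in multiples of $\epsilon$. That solution leaves nothing unrouted, because $\epsilon\tau_m>Z$. Multiply it by 128. □

## 4 k-Median

Fix a feasible instance and an optimal solution, with open set $O$, $|O|\le k$, and cost $\mathrm{OPT}$. For now, assume that we know a number $Z>0$ with $Z\ge\mathrm{OPT}$.

For an integer $\Gamma\geq1$, call $S\subseteq F$ a *$\Gamma$-solution* if some flow $h$ routes $d$ to $S$ with congestion at most $\Gamma$ and $w(S)+\mathrm{cost}(h)\le\Gamma Z$. We always take $h$ to be an integral minimum cost flow, and we discard facilities that receive no clients. Most of this section is devoted to the following lemma.

**Lemma 7.** Given a $\Gamma$-solution $S$ with $|S|>k$ and an integer $M\ge1$, we can find in polynomial time one of the following:

1. A $2^{27}\Gamma$-solution with at most $|S|-M$ facilities.
2. A $2^{15}$-solution with at most $k+11000(M-1)$ facilities.

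Note that the second outcome does not depend on $\Gamma$.

The *cluster* of $s\in S$ is the set of clients that $h$ routes to $s$. Let $D_s$ be its size. *Class $j$* is the set $S^j=\{s\in S:2^j\le D_s<2^{j+1}\}$. In this section we put
$$K=1000,\qquad\lambda=\Gamma Z/M,\qquad\tau_j=\lambda/2^j.$$
For $s\in S^j$ we then have $\lambda\le\tau_jD_s<2\lambda$.

Call $X\subseteq S$ *leaky* if for each $j$ there is a flow of congestion at most $K\Gamma$ in which every $s\in X\cap S^j$ sends at least $D_s/K$ units to $S\setminus\{s\}$, on walks of length at most $K\tau_j$. Each class may use a different flow.

**Closing.**

Label the members of $S$ by distinct non-zero vectors over $GF(2)$ of minimum dimension. For each vector $z$, take the set $A$ of facilities whose label has inner product 1 with $z$. This gives at most $2|S|$ sets. For $s\ne s'$, exactly a quarter of them contain $s$ and not $s'$.

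For each such $A$, work in the network with capacities $K\Gamma u$. Put $\delta=1/(128K)$. For $T\subseteq A$, let $\mu_T$ be the demand vector with $\delta D_s$ units at each $s\in T$. Let $Q(T)$ be the least cost of routing $\mu_T$ to $S\setminus A$ within these capacities, or $\infty$ if this is impossible.

Start with $T=\emptyset$, and scan $A$ in non-decreasing order of $D_s$. Accept $s\in S^j$ into $T$ if
$$Q(T\cup\{s\})-Q(T)\le2K\tau_j\,\delta D_s.$$
Closing *succeeds* if some scan accepts at least $M$ facilities.

**Claim 8.** If closing succeeds, we obtain the first outcome of Lemma 7. Otherwise, every leaky set has at most $16(M-1)$ members.

**Proof:** Suppose a scan succeeds, and let $T'$ consist of its first $M$ accepted facilities. Then $Q(T')\le4K\delta\lambda M$. Multiply the corresponding flow by $1/\delta$, append it to $h$, and close $T'$. The cost grows by at most $4K\Gamma Z$, and the congestion by at most $128K^2\Gamma$. As $1+128K^2<2^{27}$, this is the first outcome.

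Now suppose closing fails, and let $X$ be leaky. For $s\in X\cap A$, let $\phi_s$ be the fraction of the flow from $s$ that ends outside $A$. For $s\in X\setminus A$, put $\phi_s=0$. By averaging, some $A$ has $\sum_s\phi_s\ge|X|/4$. For this $A$, the set $X'=\{s:\phi_s\ge1/8\}$ has at least $|X|/8$ members. Let $T$ be the result of the scan of $A$, and put $Y=X'\setminus T$. It suffices to show that $|Y|\le|T|$, since then $|X|\le16|T|\le16(M-1)$.

Write $W(N)=W(S\setminus A,\mu_N,\Lambda)$, where $W$ and $B$ now refer to the capacities $K\Gamma u$. As $\Lambda\to\infty$, $W(N)$ tends to $Q(N)$. Let $T_s$ be the set accepted before $s$ was scanned. For large enough $\Lambda$, every $s\in Y\cap S^j$, for every $j$, satisfies
$$W(T_s\cup\{s\})-W(T_s)>2K\tau_j\,\delta D_s .$$

Fix $j$. Let $N$ consist of the members of $T\cup Y$ of class at most $j$, and let $p$ be an optimal potential for $W(N)$. For $s\in Y\cap S^j$ we have $T_s\subseteq N\setminus\{s\}$. By Claims 1 and 2,
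$$\delta D_s\,p(s)\ge W(N)-W(N\setminus\{s\})\ge W(T_s\cup\{s\})-W(T_s).$$
So the slice $q=\min\{p,2K\tau_j\}$ equals $2K\tau_j$ on $Y\cap S^j$.

Each $s\in Y\cap S^j$ sends at least $2^j/(8K)$ units to $S\setminus A$, where $q$ vanishes. Each of these walks has excess at least $K\tau_j$. By (1) and Claim 3,
$$|Y\cap S^j|\cdot\frac{2^j\tau_j}{8}\le B(q)\le2K\tau_j\,\delta\sum_{s\in N}D_s .$$
That is, $|Y\cap S^j|\le\frac18\sum_{s\in N}D_s/2^j$.

Sum over $j$. A facility $s\in T\cup Y$ of class $i$ contributes at most $\frac18\sum_{j\ge i}D_s/2^j<\frac12$. Thus $|Y|\le(|T|+|Y|)/2$, as required. □

**Rebuilding.**

Assume from now on that closing fails. We construct the second outcome in three steps.

*Step 1: regions.* For each non-empty class $j$, put $r_j=100\tau_j$. Find link prices $y^j\ge0$ that minimize $\sum_eu_ey^j_e$ subject to
$$\mathrm{dist}_{\ell+y^j}(s,s')\ge2r_j\quad\text{for all distinct }s,s'\in S^j. \tag{3}$$
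With distance variables, this is a linear program of polynomial size. The *region* of $s\in S^j$ is the set of links all of whose nodes are at $(\ell+y^j)$-distance less than $r_j$ from $s$. Regions in the same class are disjoint. A walk from $s$ of $(\ell+y^j)$-length less than $r_j$ uses only links of the region of $s$.

*Step 2: centers.* For each $s\in S$, find a facility $i_s\in F$ and an integral flow $g_s$ that routes $\lceil3D_s/4\rceil$ clients of cluster $s$ to $i_s$. The flow must have congestion at most 1 and use only the region of $s$. Minimize $\zeta_s=w_{i_s}+\mathrm{cost}(g_s)$, and put $\zeta_s=\infty$ if there is no such flow. This takes one minimum cost flow computation for each $s$ and each facility. Put
$$R=\{i_s:\zeta_s\le Z/M\}.$$

*Step 3: completion.* Apply Lemma 6 with capacities $21u$ and cost bound $90Z$. Let the facilities in $R$ be free, and let every other facility $i$ cost $w_i+Z/(M-1)$. (Claim 9 shows that $M\ge2$.) Output the resulting set.

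To analyze these steps we compare $S$ with the optimum. The *trail* $P_x$ of a client $x$ starts at its facility in $S$, follows its $h$-walk backwards, and continues along its optimal walk. Together the trails have congestion at most $2\Gamma$ and total length at most $2M\lambda$.

Let $D(s,o)$ be the number of clients common to cluster $s$ and star $o$. Say that $s$ *owns* $o$ if $D(s,o)>n_o/2$. A star has at most one owner. Call $s$ *paired* if it owns exactly one star, denoted $o_s$, and $D(s,o_s)\ge\frac{49}{50}D_s$.

**Claim 9.** We have $|S|\le k+17(M-1)$, and hence $M\ge2$. At most $34(M-1)$ members of $S$ are not paired.

**Proof:** Consider each ordered pair $x,x'$ of clients that lie in the same star $o$ and in different clusters. Send $1/n_o$ units along $P_x$ and then backwards along $P_{x'}$. Each trail is used with total weight at most 2. So this flow has congestion at most $4\Gamma$ and cost at most $4M\lambda$. The amount that $s$ sends to $S\setminus\{s\}$ is
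$$\sigma_s=\sum_{o:\,n_o>0}D(s,o)\left(1-\frac{D(s,o)}{n_o}\right).$$

Call $s$ *mixed* if $\sigma_s\ge D_s/100$. At most $M-1$ facilities send flow of cost more than $4\lambda$. Any other $s\in S^j$ sends at most $4D_s/K$ units on walks longer than $K\tau_j$. The mixed facilities among these therefore form a leaky set. By Claim 8, at most $17(M-1)$ facilities are mixed.

If $s$ is not mixed, at most $2\sigma_s<D_s/50$ of its clients lie in stars that it does not own. So it owns a star, and it is paired unless it owns two or more. Let $a$ be the number of facilities that are not mixed. Then $a\le|O|\le k$, which proves the bound on $|S|$. At most $k-a<|S|-a\le17(M-1)$ of them own two or more stars. □

Next we show that the regions contain most of the optimal walks. Call $s$ *costly* if the trails of its cluster have total length more than $2\lambda$. There are at most $M-1$ costly facilities. If $s\in S^j$ is not costly, then
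$$\text{at most }D_s/25\text{ clients }x\text{ of }s\text{ have }\ell(P_x)\ge r_j/2. \tag{4}$$
Call $s\in S^j$ *exposed* if it is not costly and more than $D_s/10$ of its clients have $y^j(P_x)\ge r_j/2$.

**Claim 10.** The exposed facilities form a leaky set.

**Proof:** Fix $j$, and write $y=y^j$ and $r=r_j$. State (3) as $y(P)\ge2r-\ell(P)$ for every path $P$ between distinct members of $S^j$. An optimal dual solution is a flow $H$ on these paths, of congestion at most 1. By complementary slackness, $H$ has load exactly $u_e$ on every link with $y_e>0$, and each path $P$ of $H$ has $\ell(P)+y(P)=2r$.

By (4), an exposed $s\in S^j$ has at least $3D_s/50$ clients $x$ with $y(P_x)\ge r/2$ and $\ell(P_x)<r/2$. For each such client, send one unit from $s$ along $P_x$. At each step, through a link $e$, let $y_e/y(P_x)$ of this unit leave the trail. Distribute that amount among the paths of $H$ through $e$, in proportion to their weights. Follow each path to an end other than $s$. The resulting walks have length at most $r/2+2r\le K\tau_j$.

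The total amount that leaves the trails at $e$ is at most $(2y_e/r)\cdot2\Gamma u_e$. So a path $P$ of $H$ with weight $x_P$ receives at most
$$\sum_{e\in P}\frac{4\Gamma y_e}{r}\,x_P\le8\Gamma x_P .$$
The congestion is therefore at most $2\Gamma+8\Gamma\le K\Gamma$. □

Call $s$ *good* if it is paired, neither costly nor exposed, and $z_{o_s}\le Z/M$. At most $M-1$ stars have $z_o>Z/M$. By Claims 8, 9 and 10, the number of facilities in $S$ that are not good is at most
$$(34+1+16+1)(M-1)=52(M-1).$$

**Claim 11.** If $s$ is good, then $\zeta_s\le z_{o_s}$, so $i_s\in R$. Moreover, $w(R)\le53Z$.

**Proof:** Let $s\in S^j$ be good. At least $(\frac{49}{50}-\frac1{25}-\frac1{10})D_s\ge\frac34D_s$ of its clients lie in star $o_s$ and have trails of $(\ell+y^j)$-length less than $r_j$. Their optimal walks lie in the region of $s$. So they provide a candidate in Step 2 with facility $o_s$ and value at most $z_{o_s}$.

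The stars $o_s$ are distinct, so the good facilities contribute at most $Z$ to $w(R)$. Each other facility contributes at most $Z/M$. □

The flows $g_s$ within one class use disjoint regions, but flows from different classes may overlap. We resolve this with the following rerouting argument from [6], which is needed only in the analysis. Regard a link $e$ as $u_e$ *slots*. Walks of weight 1 have congestion at most 1 exactly when their steps can be given distinct slots. Call walks with such an assignment *disjoint*.

**Claim 12.** Let $\mathcal P$ and $\mathcal Q$ each be a family of disjoint walks. There is a matching of some walks of $\mathcal P$ to walks of $\mathcal Q$, with a common slot chosen for each matched pair, that has the following property. Replace each matched pair $P,Q$ by the walk that follows $P$ to the chosen slot and then follows $Q$. These new walks and all the unmatched walks are disjoint.

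**Proof:** Form a bipartite multigraph on $\mathcal P$ and $\mathcal Q$ with an edge for each common slot. Let the walks of $\mathcal P$ prefer their earlier slots, and the walks of $\mathcal Q$ their later slots. The Gale–Shapley algorithm [9] gives a stable matching. That is, every edge outside the matching has an end that is matched by an edge it prefers.

So a common slot that is not chosen either follows the chosen slot of its walk in $\mathcal P$, or precedes the chosen slot of its walk in $\mathcal Q$. In both cases the replacement removes one of its two uses. A chosen slot is used once. □

**Claim 13.** There is a set $S^*$ of good facilities with $|S\setminus S^*|\le68(M-1)$, and an integral flow of congestion at most 1 and cost at most $Z$ that routes at least $D_s/4$ clients of every $s\in S^*$ to $R$.

**Proof:** Let $s\in S^j$ be good. Assign the walks of $g_s$ to distinct clients of $s$ at their starting nodes. Discard a walk if it, or the $h$-walk of its client, is longer than $16\tau_j$. Since $\mathrm{cost}(g_s)\le\lambda$ and $s$ is not costly, we discard at most $3D_s/16$ walks. At least $D_s/2$ remain. Let $\mathcal Q_j$ consist of the remaining walks of all good $s\in S^j$. The regions are disjoint, so these walks can be given distinct slots.

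Process $j$ from the highest class down to 0, starting with $\mathcal P=\emptyset$. We maintain the following invariant before processing $j$. The walks of $\mathcal P$ are disjoint, and they take distinct clients of higher classes to $R$. Each of these walks, and the $h$-walk of its client, has length at most $16\tau_j$.

Apply Claim 12 to $\mathcal P$ and $\mathcal Q_j$, and let the result be the new $\mathcal P$. Its walks end in $R$ and have length at most $32\tau_j=16\tau_{j-1}$, so the invariant is kept. Every client routed by the old $\mathcal P$ is still routed. The only clients lost are those of the matched walks of $\mathcal Q_j$. The total length grows by at most that of $\mathcal Q_j$, so by Claim 11 the final cost is at most $Z$.

Call a good $s\in S^j$ *displaced* if at least $D_s/4$ of its walks in $\mathcal Q_j$ were matched. We show that the displaced facilities form a leaky set. Take a matched pair $P,Q$, where $Q$ belongs to a client $x$ of $s$ and $P$ belongs to a client $x'$. Go from $s$ backwards along the $h$-walk of $x$, then along $Q$ to the chosen slot, then backwards along $P$, and finally along the $h$-walk of $x'$.

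This walk has length at most $64\tau_j$ and ends at a facility of a higher class. For a fixed $j$, each constituent walk is used at most once, so the congestion is at most $\Gamma+2$. By Claim 8, at most $16(M-1)$ facilities are displaced. Let $S^*$ consist of the other good facilities. □

**Proof of Lemma 7:** By Claim 8, we may assume that closing fails. We first check that the instance in Step 3 has a solution of cost at most $90Z$.

Open $R$ and $O'=O\setminus\{o_s:s\in S^*\}$. Since $|O|<|S|$, we have $|O'|\le68(M-1)$. Send every client along its optimal walk. It remains to forward to $R$ the $n_{o_s}$ units that arrive at $o_s$, for each $s\in S^*$.

The flow of Claim 13 routes at least $(\frac14-\frac1{50})D_s$ clients of star $o_s$. As $n_{o_s}<2D_s$, these are at least a tenth of the star. Spread the $n_{o_s}$ units evenly over these clients, backwards along their optimal walks, and continue along their walks from Claim 13. Each client carries at most 10 units. So the congestion with respect to $u$ is at most $1+10+10=21$. With the opening costs of Step 3, the total cost is at most $Z+68Z+10Z+10Z\le90Z$. By flow integrality, we may take one walk per client.

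Lemma 6 therefore returns a set $S'$ of modified opening cost at most $10890Z$. Using $|R|\le|S|$ and Claim 9,
$$|S'|\le|R|+10890(M-1)\le k+11000(M-1).$$
The congestion is at most $128\cdot21<2^{15}$. By Claim 11, the true total cost is at most $53Z+(121+128)\cdot90Z<2^{15}Z$. □

**Putting the procedures together.**

**Theorem 14.** There is an absolute constant $\gamma$ and a deterministic polynomial time algorithm with the following guarantee. Given a feasible instance of network capacitated $k$-median in an undirected network, it opens at most $k$ facilities and gives every client a walk to an open facility. The congestion is at most $\gamma$, and the opening and routing costs total at most $\gamma\cdot\mathrm{OPT}$.

**Proof:** Put $\Gamma^*=2^{15+27\cdot22000}$. First suppose that $Z\ge\mathrm{OPT}$. Lemma 6 gives an initial $2^{15}$-solution. We proceed in phases, and stop as soon as the current solution has at most $k$ facilities.

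A phase starts with a $2^{15}$-solution that has $k+\Delta$ facilities, where $\Delta\ge1$. Put $M=\lceil\Delta/22000\rceil$, and apply Lemma 7 repeatedly with this $M$. If only the first outcome occurs, then after at most 22000 applications we have a $\Gamma^*$-solution with at most $k$ facilities. If the second outcome occurs, the phase ends with a $2^{15}$-solution of size at most
$$k+11000(M-1)<k+\Delta/2.$$
So after $O(\log|F|+1)$ phases we have a $\Gamma^*$-solution with at most $k$ facilities.

Run this procedure for every power of two $Z$ between $1/(2\Gamma^*)$ and $2(1+w(F)+\sum_eu_e\ell_e)$. Abandon a run if one of its steps fails to deliver the promised output. Return the cheapest solution found. If $\mathrm{OPT}\ge1$, some run has $\mathrm{OPT}\le Z\le2\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, the smallest $Z$ gives an integral solution of cost less than 1, hence of cost 0. Thus $\gamma=2\Gamma^*$ suffices. □

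Controlling cost and congestion together also handles non-linear objectives. In the two corollaries, flows may be fractional, and $f_e$ denotes the load of a flow $f$ on link $e$.

**Corollary 15.** Let each link have a non-decreasing, convex, piecewise linear cost function $\varphi_e$ on $[0,u_e]$, given by rational breakpoints, with $\varphi_e(0)=0$. Suppose the instance is feasible. Let $z^*$ be the minimum of $w(O)+\sum_e\varphi_e(f^*_e)$ over sets $O\subseteq F$ with $|O|\le k$ and flows $f^*$ of congestion at most 1 that route $d$ to $O$. In polynomial time we can find $S\subseteq F$ with $|S|\le k$ and a flow $f$ of congestion at most $\gamma$ that routes $d$ to $S$, such that
$$w(S)/\gamma+\sum_e\varphi_e(f_e/\gamma)\le z^*.$$

**Proof:** Replace each link by parallel links, one for each linear piece, with the width of the piece as capacity and its slope as length. By convexity, $\varphi_e(x)$ is the least cost of distributing a load $x$ over these copies. Scale the data to integers and apply Theorem 14. The flow $f/\gamma$ respects the capacities of the copies, so its cost is at least $\sum_e\varphi_e(f_e/\gamma)$. □

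**Corollary 16.** Suppose some set of at most $k$ facilities can be reached from all the clients. Consider choosing such a set and a flow $f$ that routes $d$ to it, with no constraint on the loads. The following ratios can be achieved in polynomial time, using at most $k$ facilities.

1. $2\gamma$, for minimizing the congestion $\max_ef_e/u_e$.
2. $3\gamma$, for minimizing $(\sum_ea_ef_e^p)^{1/p}$, where the weights $a_e$ are positive rationals and the integer $p\ge1$ is given in unary.

Moreover, in a connected undirected graph with positive rational conductances, we can find at most $k$ vertices whose expected hitting time from the stationary distribution is within a factor of $9\gamma^2$ of the minimum.

**Proof:** The optimum is 0 exactly when the clients are located at no more than $k$ nodes, all in $F$. This is easy to check, so assume otherwise. Then the loads of every solution sum to at least 1. We may also assume that no walk of the optimal flow repeats a link, so its loads are at most $|d|$.

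For the first objective, the optimum lies between $1/\sum_eu_e$ and $|d|$. Guess it within a factor of 2, scale the capacities, and apply Corollary 15 with zero costs.

For the second, scale the $a_e$ to integers and put $\xi=1/(|E|\sum_ea_e)$. Let $\varphi_e$ interpolate $a_ex^p$ linearly at $0,\xi,2\xi,4\xi,\dots$, up to the first point beyond $|d|$. Then
$$a_ex^p\le\varphi_e(x)\le a_e\big((2x)^p+\xi^p\big).$$
The optimal value $\Phi$ of $\sum_ea_ef_e^p$ is at least $|E|^{-p}\ge\sum_ea_e\xi^p$. So Corollary 15, with zero opening costs, gives $\sum_ea_e(f_e/\gamma)^p\le(2^p+1)\Phi\le3^p\Phi$.

For hitting times, scale the conductances to integers. Let the links be the edges, let every vertex be a facility, and let $d_v$ be the weighted degree of $v$. Take $p=2$, with $a_e$ the resistance of $e$. The vector $t$ of expected hitting times of $S$ vanishes on $S$ and satisfies $(Lt)_v=d_v$ outside $S$, where $L$ is the Laplacian. So $t$ is the voltage of the electrical flow that routes $d$ to $S$. By Thomson's principle, the least value of $\sum_ea_ef_e^2$ for this $S$ is $t^\top Lt=\langle d,t\rangle$. This is $|d|$ times the expected hitting time from the stationary distribution. □
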